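# Distributed Learning and Cognitive Medium Access with Dynamic Traffic: Logarithmic or Fourth-Root Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary users with packet queues share a set of channels. Arrivals and channel states are independent Bernoulli processes, the channel availabilities are distinct, and there are at least as many channels as users. The users sense perfectly, receive acknowledgements, may send dummy packets, and share a clock and channel labels. Regret is the number of deliveries lost in $n$ slots relative to the best centralized scheduler. We determine, for every fixed vector of arrival rates, whether logarithmic regret is possible. The answer depends on an integer $m$, which within the capacity region is the number of tight capacity constraints. A single policy, which knows neither the rates nor the number of users, has regret $O(\log n)$ if $m\le1$ and $O(n^{1/4})$ if $m\ge2$. Even users who know every parameter incur regret $\Omega(n^{1/4})$ if $m\ge 2$, and $\Omega(\log n)$ if $m=1$ and at least two users are critically loaded. We also treat two or more users in heavy traffic, when only the total capacity is nearly exhausted and its slack is $\varepsilon$. Decentralization then adds $\Theta(\log(1/\varepsilon))$ packets to an optimal mean backlog of order $1/\varepsilon$.

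## I. Introduction

Anandkumar, Michael, Tang and Swami [1] showed that secondary users can learn and share the best channels of a cognitive network while losing only $O(\log n)$ transmissions in $n$ slots. Their users always have something to send. They close by asking for a formulation with dynamic traffic and queues.

Queues change what the users need to know. With saturated traffic, the best allocation is fixed and has to be found once. With random arrivals, it depends on the current backlogs, and each backlog is seen by one user only. Near capacity, a fixed division of the channels leaves one user idle while another holds on the order of $\sqrt n$ packets. The users must therefore keep renegotiating, and they pay for this with the capacity that they are short of.

Does logarithmic regret survive? We show that it does at some loads and that it cannot at the others, and we find the optimal order at all of the latter.

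### A. Our Contributions

Sort the arrival rates $\lambda_j$ and the availabilities $\mu_i$ in decreasing order. Let $m+1$ be the number of indices $k\in\{0,\dots,U\}$ that maximize $\sum_{j\le k}(\lambda_j-\mu_j)$, where $U$ is the number of users. The users between the first and the last maximizer are called *critical*. In the model of Section II we prove three results.

1. One policy, run by anonymous users who know none of $U$, $\lambda$, $\mu$ and $n$, has regret $O(\log n)$ when $m\le1$ and $O(n^{1/4})$ when $m\ge2$. This covers loads inside, on the boundary of, and outside the capacity region.

2. Suppose that $U\ge2$ and that the load approaches a point where only the total capacity constraint is tight, with slack $\varepsilon$. Then the best mean backlog of distributed users exceeds the centralized optimum by $\Theta(\log(1/\varepsilon))$. A variant of our policy attains this without knowing $\varepsilon$.

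3. When all parameters are known, so that only the arrivals are private, the optimal regret is as follows.

| Load | Optimal regret |
|---|---|
| at most one critical user | $O(1)$ |
| $m=1$, two or more critical users | $\Theta(\log n)$ |
| $m\ge2$ | $\Theta(n^{1/4})$ |

Thus logarithmic regret is achievable if and only if $m\le1$. In the last two rows, our learning policy has the same order of regret as the best users who have nothing to learn.

*Remark:* The regret bounds hold for each fixed instance and are not claimed to be uniform in $\lambda$ or $\mu$. Our constants can be exponential in $U$. The policy relies on perfect sensing, a common clock and deliberate collisions. In the first row of the table, we do not determine when learning forces a logarithm.

### B. Related Work

Logarithmic regret for saturated users is due to [1] and to Liu and Zhao [2]. Boursier and Perchet [3] used collisions to carry messages, and Wang et al. [4] reached the centralized constant in this way. See [5] for a survey. Chen and Tong [6] study users with prescribed throughput targets.

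Our regret is a difference of expected backlogs, as in the centralized queueing bandits of Krishnasamy et al. [7]; see also [8]. Decentralized learning in queues began with Gaitonde and Tardos [9]. The closest works are the following two.

- Sentenac, Boursier and Perchet [10] obtain stability at every positive slack, using identifiers and shared randomness.
- Freund, Lykouris and Weng [11] remove these requirements, allow user-dependent service rates, and obtain polynomial bounds on the backlog.

In both works a server picks one of the competing requests, and [11] asks what can be done under the collision rule. Neither treats critical load or bounds the additive gap to the optimal scheduler. Our model has destructive collisions but adds sensing, so it does not contain their models. For one channel with common feedback, Ouyang and Teneketzis [12] obtain full throughput with delay linear in the number of users.

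We borrow several ideas. The initialization follows [3], [4], and the differential coding of estimates follows [13]. Rebalancing only when a queue empties is the principle of work stealing [14]. Resource pooling, safety stocks and the quadratic drift identity come from centralized heavy-traffic theory [15]–[17]. Our benchmark has the last-passage form known for queues in series [18]. The lower bounds use the cut-and-paste argument of communication complexity [19].

*Organization & Suggested Reading:* Section II gives the model and Section III collects standard tools. Section IV presents the policy and its regret, Section V treats heavy traffic, and Section VI gives the lower bounds. The longer proofs are in the Appendix. Section III can be consulted as needed.

## II. System Model & Formulation

*Notation:* The letters $c$ and $K$ denote small and large positive constants. They depend only on the instance and may change from line to line. The history through slot $t$ is $\mathcal F_t$. The vectors $e_j$ and $\mathbf 1_B$ are the indicators of a user $j$ and a set $B$.

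### A. Sensing, Channel & Traffic Models

There are $U$ users and $C\ge U$ channels. Channel $i$ is free in slot $t$ if $W_i(t)=1$, and user $j$ receives $A_j(t)$ packets at the end of that slot. These variables are all independent and Bernoulli, with means $\mu_i\in(0,1)$ and $\lambda_j\in(0,1]$. The $\mu_i$ are distinct. For the analysis only, we number so that $\mu_1>\dots>\mu_C$ and $\lambda_1\ge\dots\ge\lambda_U$.

An *action* consists of a channel to sense and what to send if it is free: a data packet, a dummy packet, or nothing. Sending data requires a nonempty queue. A transmission succeeds if it is the only one on its channel, and the sender learns whether it did. Users do not read each other's packets. Let $D_j(t)$ indicate a delivered data packet. Then
$$Q_j(t)=Q_j(t-1)-D_j(t)+A_j(t),\qquad Q_j(0)=0 .$$
We write $Q_B=\sum_{j\in B}Q_j$, and $Q$ for the total backlog.

We distinguish three classes of policies.

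- A *centralized* policy knows all parameters, the horizon and the whole past.
- In an *informed* policy, each user knows all parameters, the horizon, its index, a shared random seed, its own past arrivals, and all past actions and channel states. Only the arrivals of the other users are hidden.
- In a *distributed learning* policy, all users run the same program with private coins. Each knows $C$, the channel labels and the slot number. It observes only its own arrivals, sensing results and acknowledgements.

Each class contains the next. We construct policies in the smallest class and prove lower bounds for informed policies.

### B. Regret of a Policy

Let $S(n;\rho)$ be the expected number of packets delivered by policy $\rho$ in $n$ slots. Let $S^*(n)$ be its maximum over centralized policies. The regret is
$$R(n;\rho):=S^*(n)-S(n;\rho)=\mathbb E_\rho Q(n)-\min_{\rho'\ \mathrm{centralized}}\mathbb E_{\rho'}Q(n).$$
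If every $\lambda_j=1$, this is the regret of [1] up to an additive constant.

Let $h(k):=\sum_{j\le k}(\lambda_j-\mu_j)$ for $0\le k\le U$, and let $k_0<\dots<k_m$ be the maximizers of $h$. They cut the users, and also the $U$ best channels, into *blocks*
$$B_0=\{1,\dots,k_0\},\qquad B_b=\{k_{b-1}+1,\dots,k_b\}\ \ (1\le b\le m),\qquad B_{m+1}=\{k_m+1,\dots,U\}.$$
The block $B_0$ is *overloaded* and $B_{m+1}$ is *underloaded*; either may be empty. The others are *critical*. At a maximizer $0<k<U$ we have $\lambda_k\ge\mu_k>\mu_{k+1}\ge\lambda_{k+1}$, so ties in $\lambda$ do not affect the blocks.

## III. Tools From Known Results

### A. Service Rates

An *assignment* gives $k$ users distinct channels out of $k$ channels with availabilities $\nu_1>\dots>\nu_k>0$. We use the following facts on majorization [20].

- The rate vectors of mixtures of assignments are the vectors $r$ with $\sum_{j\in S}r_j\le\nu_1+\dots+\nu_{|S|}$ for all $S$, with equality for the full set.
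- If assignments may also mark users as idle, we obtain all $r\ge0$ that satisfy these inequalities. Each such $r$ lies coordinatewise below a mixture without idling.
- If every $a$ entries of a vector sum to at least the sum of the $a$ smallest $\nu_i$, for all $a$, then the vector lies coordinatewise above a mixture without idling.

Consequently, on their own channels, $B_0$ has a mixture with all $r_j<\lambda_j$, and $B_{m+1}$ has one with all $r_j>\lambda_j$.

For the critical users on the critical channels, $\lambda$ satisfies the inequalities. Its only nonempty tight sets are the prefixes $B_1\cup\dots\cup B_b$. Hence $\lambda+v$ is feasible for every small $v$ whose sum over each prefix is at most zero. If that sum is zero for a prefix, every assignment in the mixture gives that prefix its own channels without idling. These statements persist under small changes of $\lambda$ and $\mu$ that keep their sums equal on each critical block.

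Every mixture can be realized by a deterministic *schedule* in which the running count of each assignment stays within one of its target [21].

### B. Random Walks and Drift

Let $X$ be a random walk from $0$, with bounded steps of mean $-\varepsilon$ and variance at least $c$. Here $\varepsilon\ge0$ is small.

**(W1)** If $\varepsilon=0$, then $\mathbb P[\min_{s\le t}X(s)\ge-z]\le K(z+1)/\sqrt{t+1}$. The same holds for $-X$.

**(W2)** If $N$ is large, $\varepsilon\le N^{-1/2}$ and $1\le z\le\sqrt N$, then $X$ stays in $[-z,3\sqrt N]$ for $N$ steps with probability at least $cz/\sqrt N$. If $\varepsilon=0$, the same holds for $-X$.

**(W3)** If $\varepsilon>0$ and $z\ge1$, then $c\min(1,\varepsilon z)\le\mathbb P[\sup X\le z]\le K\varepsilon z$.

These are the gambler's ruin and Lundberg estimates [22]. They follow by optional stopping of $X$ and its compensated square, or of the martingale $e^{\theta X}$ with $\theta=\Theta(\varepsilon)$. For (W2), the walk exceeds $\sqrt N$ before falling below $-z$ with probability at least $cz/\sqrt N$, and one then applies Donsker's theorem. We also use Donsker's theorem in this form: on the diffusive scale, a walk stays in a fixed tube around a line with probability bounded away from zero.

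Suppose that user $j$ sends data only on a predictable channel $\pi_j(t)$, and put
$$G_j(s,t):=\sum_{s<u\le t}\big(A_j(u)-W_{\pi_j(u)}(u)\big).$$
The channel term is read as $0$ in idle slots. Then $Q_j(t)\ge Q_j(s)+G_j(s,t)$. Azuma's inequality gives two further facts.

**(D1)** Suppose that during some period the conditional means in $G_j(s,t)$ sum to at least $c(t-s)-K$. Then the probability that the period is still running at $s+u$ and $Q_j(s+u)=0$ is at most $Ke^{-cu}$. So the number of slots of the period with an empty queue has second moment at most $K$.

**(D2)** If these means sum to at most $-c(t-s)+K$ for all $s\le t$, then $\mathbb E\max_{s\le t}G_j(s,t)\le K$.

## IV. Main Results

### A. Preliminaries: Bounds on Regret

We first compare every policy with one benchmark.

**Proposition 1 (Coupling).** *Under any policy there are variables $\tilde W_i(t)$ with the following properties.*

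1. *$\tilde W(t)$ is a function of the actions of users $1,\dots,k_m$, the channel states and independent coins, all in slot $t$. Given the past, the current actions and all arrivals, it has the law of $W(t)$.*
2. *For $0\le b\le m$, the process $Y_b(t):=\sum_{u\le t}\sum_{j\le k_b}(\tilde W_j(u)-D_j(u))$ is nondecreasing.*
3. *$Y_b$ does not change in a slot in which users $1,\dots,k_b$ choose to send data on channels $1,\dots,k_b$, one each, and nobody else chooses to transmit there.*

*Proof:* See Appendix A. □

Thus $Y_b$ is the capacity of the best $k_b$ channels that the first $k_b$ users have not used. Define the independent random walks
$$X_b(t):=\sum_{u\le t}\sum_{j\in B_b}\big(A_j(u)-\tilde W_j(u)\big),\qquad 0\le b\le m.$$
Their law does not depend on the policy, and $X_1,\dots,X_m$ have mean zero. With $Y_{-1}=0$,
$$Q_{B_b}=X_b+Y_b-Y_{b-1}\ge0. \tag{1}$$
Let $Y_0^*=0$ and
$$Y_b^*(t):=\max_{s\le t}\big(Y^*_{b-1}(s)-X_b(s)\big)=\max_{0\le s_1\le\dots\le s_b\le t}\ -\sum_{a=1}^bX_a(s_a). \tag{2}$$
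By (1), monotonicity and induction, the excess $\Gamma_b:=Y_b-Y_b^*$ is nonnegative. Put $V(n):=nh(k_0)+\mathbb EY_m^*(n)$. Summing (1) gives, for every policy,
$$\mathbb EQ(n)=V(n)+\mathbb E\Gamma_m(n)+\mathbb EQ_{B_{m+1}}(n). \tag{3}$$
In particular, $R(n;\rho)\le\mathbb E_\rho Q(n)-V(n)$.

When $m\ge1$, let $P:=X_1+Y_1^*$ be the walk $X_1$ reflected at zero. Let $H(t):=X_1(t)-\min_{s\le n}X_1(s)$ be its height above its minimum over the horizon.

**Lemma 1 (Pathwise Bounds).** *Let $\mathcal L\subseteq\{1,\dots,n\}$ contain all slots up to $n$ in which $Y_0$ increases.*

*(a) If $\mathcal L$ also contains all those in which $Y_1$ increases, then*
$$Q_{B_1}(n)-P(n)\le U\,\big|\{t\in\mathcal L: H(t)<Q_{B_1}(t)\}\big|.$$

*(b) Suppose that for $1\le b\le m$, $Y_b$ increases outside $\mathcal L$ only in slots $t$ with $Q_{B_b}(t)\le d$. Then $\Gamma_b(t)\le K(d+|\mathcal L|)$ for all $b$ and all $t\le n$.*

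*Proof:* (a) The process $L:=Q_{B_1}-X_1$ changes only in $\mathcal L$, by at most $U$ per slot. The left side equals $L(n)-Y_1^*(n)$. Sum the increments of $L$ after the last time at which $L\le Y_1^*(n)$. At every later time $L(t)>Y_1^*(n)$, which says that $H(t)<Q_{B_1}(t)$.

(b) We have $Y_0\le U|\mathcal L|$. Let $s\le t$ be the last slot outside $\mathcal L$ in which $Y_b$ increases, or $0$ if there is none. By (1), $Y_b(t)\le d+Y_{b-1}(s)-X_b(s)+U|\mathcal L|$. Now use (2) and induction on $b$. □

### B. $\rho^{\rm SHARE}$: Distributed Learning and Access with Queues

*Initialization.* All users sense one fixed channel and count its free slots. Each draws a label from $\{1,\dots,C^2\}$.

1. In the $a$-th free slot the holders of label $a$ transmit. Each user thus learns whether its label is shared.
2. One free slot is given to each ordered pair $(a,a')$ of distinct labels. The holders of $a'$ transmit, and the holders of $a$ transmit if $a$ is shared. Now every user knows whether any label is shared. If one is, they all draw again.
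3. Otherwise they repeat step 2 with the holders of $a$ always transmitting. This reveals the labels in use, and hence $U$ and distinct ranks.

*Conferences.* Ranked users who move to one channel at an agreed time can exchange bits without error. In the next free slot the receiver transmits, the sender transmits if its bit is 1, and the others stay silent. We call such an exchange a conference. Only dummy packets are sent in it. Integers are sent to everyone in signed unary.

*Phases.* For $p\ge3$, phase $p$ consists of the slots in $(2^p,2^{p+1}]$. It opens with the *setup* in Algorithm 1. The setup waits for the initialization and earlier setups to finish, and it interrupts anything else. The rest of the phase is its *working period*. All estimates start at $1/2$.

---
**Algorithm 1: Setup of phase $p$, with $T=2^p$**

1. If $C>U$, all users sweep the $C$ channels together, and so see the same samples. Let $\nu$ count all sweeps so far. They sweep until $\nu\ge p^2$, or until the $U$-th and $(U+1)$-th largest sample means differ by more than $2\sqrt{2p/\nu}$. They select the top $U$ channels. If $C=U$, they select all channels.
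2. User $j$ announces the integer nearest to $\sqrt T(\bar A_j-\hat\lambda_j)$, where $\bar A_j$ is its mean arrival count over the first $T$ slots. Everyone adds this integer, divided by $\sqrt T$, to $\hat\lambda_j$.
3. Let $O$ be the odd slots in $(3T/4,T]$. Skip this step unless they all lay in the previous working period. For each channel $i$ used in that period, each user announces the integer nearest to $T^{-1/2}\sum(W_i(t)-\hat\mu_i)$, summed over the slots of $O$ in which it sensed $i$. Everyone adds the total, multiplied by $\sqrt T/|O|$, to $\hat\mu_i$.
4. Compute $\hat h$ from the sorted estimates for the users and the selected channels. Cut the blocks at all $k$ with $\hat h(k)\ge\max\hat h-T^{-1/4}$.
---

In the description below, the blocks, their number and all mixtures refer to the estimates.

The overloaded block follows a schedule that maximizes $\min_j(\hat\lambda_j-r_j)$. The underloaded block follows one that maximizes $\min_j(r_j-\hat\lambda_j)$. Neither schedule has idling, and these users send data whenever they have any.

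On each critical block, let $r$ be $\hat\lambda$ shifted by a constant so that its sum equals that of $\hat\mu$. The critical users run Algorithm 2. Let $\delta=\delta_p:=\lceil2^{p/4}\rceil$. Let $\gamma$ be the largest number in $(0,1/(2U)]$ for which all rate vectors of Algorithm 2 are feasible. If there is no such number, or if the $\hat\mu_i$ are not positive and distinct, all users simply occupy the selected channels in rank order.

---
**Algorithm 2: Working period of the critical users**

Each critical block $B$ repeats a *cycle*. A cycle has one *mode* for each $i\in B$, in rank order, followed by a hold mode.

- **Mode $i$.** The block follows a schedule with rates $r+\gamma(|B|e_i-\mathbf 1_B)$. If user $i$ has $q$ packets when the mode starts, it becomes *pending* after $q$ slots.
- **Hold mode.** The rates are $r$. A user becomes pending as soon as its queue is empty.

A pending user sends no data, and it raises alarms until its mode ends. After each alarm the critical users confer. Each reports whether, at the start of the conference, it was pending and whether it was *rich*, meaning $Q_j\ge\delta$. Then one of the following happens.

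- **Refill.** This occurs if $m\ge2$ and some critical block has no rich user. For each user $j$ that is not rich, let $d(j)$ be the first rich user in the first critical block, at or after its own, that has one. Put $e_{d(j)}=0$ if there is none. For $\delta$ slots the rates are $r+\gamma\sum_{j\text{ not rich}}(e_{d(j)}-e_j)$. All current cycles are abandoned, and new ones start after the refill.
- **Advance.** Otherwise, each block that reported a pending user moves to its next mode.
---

*Alarms.* The schedules keep running during alarms and conferences, and these use only even slots. Hence in every odd slot of a working period each selected channel is sensed by exactly one user, as Algorithm 1 requires. Outside conferences and refills, a critical user on its scheduled channel always transmits when the channel is free. It sends data if it can, and a dummy otherwise.

With $k$ critical users, the even slots are grouped into frames of $k$ slots. A user who is pending at the start of a frame is a *caller*. In the $a$-th slot of the frame, the callers send dummies on the channel scheduled for the $a$-th critical user. They abandon the frame at the first busy channel. A user who is not a caller and suffers a collision follows the callers silently until the frame ends or is abandoned.

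Such a collision tells the user that there is a caller and that all earlier calls found a free channel. So if all $k$ calls find a free channel, every critical user knows it. They then confer on the best critical channel. In every other case nobody starts a conference. A frame with a caller succeeds with probability at least $\mu_C^U$, and a frame without one costs nothing.

The purpose of a cycle is to spread a block's backlog $q$ over its users with a bounded number of alarms. No queue length is sent, since the lengths of the modes carry that information. About $q^2$ slots then pass before a queue empties.

### C. Regret Bounds under $\rho^{\rm SHARE}$

Let $\eta_p$ be $2^{-p/2}$ plus four times the largest error in the estimates of $\lambda_1,\dots,\lambda_U,\mu_1,\dots,\mu_U$ after setup $p$.

**Lemma 2 (Learning).** *The expected number of initialization and setup slots up to $n$ is $O(\log n)$. For any large constant $p_0$, each phase can be classified as good or bad at the end of its setup, so that*
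$$\mathbb P[\text{phase }p\text{ is bad}]\le K4^{-p},\qquad\mathbb E[\eta_p^2;\ \text{phase }p\text{ is good}]\le K2^{-p}.$$
*In a good phase, $p\ge p_0$, $\eta_p\le2^{-p/3}$, $\gamma\ge c$, and the setup ends by time $2^p+2^{p/4}$. The selected channels, their order and the blocks are correct.*

*Proof:* See Appendix B. □

Consider $\ell$ consecutive slots of one mode or refill in a good phase, with rates $r+v$. With $\eta=\eta_p$, the conditional means in $G_j$ sum to
$$-v_j\ell\ \pm\ (\eta\ell+K). \tag{4}$$

We call a slot *lossy* if it is of one of two kinds.

- An *external* lossy slot lies outside the good working periods, or begins with an empty overloaded queue. By Lemma 2 and (D1), the expected number of these up to $n$ is $O(\log n)$.
- An *internal* lossy slot lies in a good working period, and either begins with an empty critical queue or belongs to a *spell*. A spell runs from the first slot with a pending user to the end of the next conference.

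By Proposition 1 and Section III-A, $Y_b$ increases in a slot that is not lossy only if $b\ge1$ and the slot belongs to a refill for which $B_b$ had no rich user.

**Lemma 3 (Cost and Length of Cycles).** *Condition on $\mathcal F_\tau$, where $\tau$ is a stopping time in a good working period. Let $B=B_b$ be a critical block.*

*(a) The remaining length of the current spell has second moment at most $K$. So does the number of remaining slots of the current mode or refill of $B$ that lie outside spells and begin with an empty queue in $B$.*

*(b) There are constants $x_0$ and $c_0$ with the following property. If $x_0\le x\le\min(Q_B(\tau),1/\eta)$, then with probability at least $1/2$ two things hold on $[\tau,\tau+c_0x^2]$. The walk $X_b$ stays within $x$ of $X_b(\tau)$. No cycle of $B$ that starts at or after $\tau$ is completed before the next refill or the end of the phase.*

**Lemma 4 (Loss at Backlog $x$).** *Let $m=1$, let $\tau$ be as above, and let $1\le x\le1/\eta$. Count the internal lossy slots $t\in(\tau,\tau+x^2]$ of the current phase with $Q_{B_1}(t)\ge x$. Given $\mathcal F_\tau$, this count has second moment at most $K$.*

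*Proof of Lemmas 3 and 4:* See Appendix C. □

Capacity is therefore lost at a rate of order at most $1/q^2$ at backlog $q$. When $m=1$, this leads to a bounded regret for each dyadic range of $q$. When $m\ge2$, refills overshoot by about $\delta$ and are needed about $\sqrt n/\delta$ times. These two costs balance at $\delta=n^{1/4}$.

**Theorem 1 (Regret Under $\rho^{\rm SHARE}$).** *For every instance of the model in Section II, the distributed learning policy $\rho^{\rm SHARE}$ has regret $O(\log n)$ if $m\le1$, and $O(n^{1/4})$ if $m\ge2$.*

*Proof:* See Appendix D. □

## V. Distributed Learning and Access in Heavy Traffic

We now turn to stable systems close to capacity. Let $U\ge2$, and let $\lambda^\circ$ be a load with $m=1$ and $B_1=\{1,\dots,U\}$. This is the *complete resource pooling* condition: total capacity is the only tight constraint. For $\lambda$ near $\lambda^\circ$, put
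$$\varepsilon:=\sum_{j\le U}(\mu_j-\lambda_j),\qquad\sigma^2:=\sum_{j\le U}\big(\lambda_j(1-\lambda_j)+\mu_j(1-\mu_j)\big).$$
Let $J(\rho):=\limsup_n\frac1n\sum_{t<n}\mathbb E_\rho Q(t)$ be the mean backlog. Let $\rho^{\rm POOL}$ be $\rho^{\rm SHARE}$ with step 4 of the setup changed so that all users form one critical block.

**Theorem 2 (Price of Decentralization in Heavy Traffic).** *For $\lambda^\circ$ as above, there are constants $c,K$ and a neighborhood of $\lambda^\circ$ such that the following hold for every $\lambda$ in it with $\varepsilon>0$.*

*(a) The infimum of $J$ over centralized policies is within $K$ of $\sigma^2/(2\varepsilon)$.*

*(b) $J(\rho^{\rm POOL})\le\sigma^2/(2\varepsilon)+K\log(1/\varepsilon)$.*

*(c) Every informed policy has $J\ge\sigma^2/(2\varepsilon)+c\log(1/\varepsilon)$.*

*Proof:* See Appendix E for (b), Appendix F for (a), and Appendix H for (c). □

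In this setting we always use the blocks of $\lambda^\circ$. Then $Y_0=0$, the walk $X_1$ has mean step $-\varepsilon$, and $Q=X_1+Y_1=P+\Gamma_1$.

## VI. Lower Bound & Effect of the Load

To prove lower bounds on regret, we first need centralized policies that come close to the benchmark $V(n)$.

**Proposition 2 (Centralized Scheduling).** *Some centralized policy has $\mathbb EQ(n)\le V(n)+O(1)$ if $m\le1$, and $\mathbb EQ(n)\le V(n)+O(\log^2n)$ if $m\ge2$.*

*Proof:* See Appendix F. □

Call a slot *regular* if the condition in part 3 of Proposition 1 holds for $b=m$. In any other slot, the expected deliveries of users $1,\dots,k_m$ fall short of $\mu_1+\dots+\mu_{k_m}$ by a constant. So, given the actions, $Y_m$ increases in an irregular slot with probability at least some $c_1>0$.

The next lemma says that a user cannot react to its own traffic without an irregular slot.

**Lemma 5 (Rigidity).** *Fix a deterministic informed policy, a history up to time $s$, and the channel states and coupling coins in $(s,s']$. Take two arrival patterns on $(s,s']$ that differ for only one user $j\le k_m$. If all slots are regular under both, then the actions, the deliveries and $\tilde W$ are the same under both.*

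*Proof:* Suppose that the actions agree before slot $t$. Every user other than $j$ has then seen the same history, and so acts in the same way in slot $t$. By regularity, user $j$ sends data on the one remaining channel among $1,\dots,k_m$. The claim follows by induction. □

**Theorem 3 (Optimal Regret with Known Parameters).** *For every instance of the model in Section II, the minimum of $R(n;\rho)$ over informed policies is*

- *$O(1)$ if there is at most one critical user;*
- *$\Theta(\log n)$ if $m=1$ and $|B_1|\ge2$;*
- *$\Theta(n^{1/4})$ if $m\ge2$.*

*Proof:* See Appendices G and H. □

For two users, the dominant face of the capacity region is the segment from $(\mu_1,\mu_2)$ to $(\mu_2,\mu_1)$. The optimal regret is $\Theta(\log n)$ in its interior and $\Theta(n^{1/4})$ at its two ends. The hardest load is thus the one at which each user's rate matches a channel exactly. There the faster channel must be lent whenever its owner runs out of packets. Short loans need too many signals, and long loans leave packets that the owner has no spare capacity to clear.

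## VII. Conclusion

In the model of [1] with Bernoulli traffic and dummy packets, logarithmic regret is achievable exactly when there is at most one critical block. At every other load the optimal order is $n^{1/4}$. One policy attains both guarantees without knowing the rates or the number of users. In heavy traffic with complete resource pooling, the best distributed backlog exceeds the centralized one by a logarithmic term, which cannot be avoided.

It remains to find bounds that are uniform in the load, the right dependence on $U$, and the effect of sensing errors on the cost of an alarm.

## Appendix

### A. Proof of Proposition 1

Fix the actions in slot $t$. If $j\le k_m$ is the only one of the first $k_m$ users who chooses to send data on its channel, let $\varphi(j)$ be that channel. Complete $\varphi$ to a permutation of $\{1,\dots,C\}$ by a fixed rule. The variables $Z_j=W_{\varphi(j)}(t)$ are independent, and $D_j(t)\le Z_j$ for $j\le k_m$.

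Suppose that $Z_j$ and $Z_{j+1}$ have means $a<a'$. If the pair equals $(0,1)$, replace it by $(1,0)$ with probability $1-\frac{a(1-a')}{a'(1-a)}$. The coordinates remain independent, the two means are exchanged, and no prefix sum decreases. Sort the means by such steps and call the result $\tilde W(t)$. This proves parts 1 and 2.

In the situation of part 3, $\varphi$ preserves $\{1,\dots,k_b\}$ and $D_j(t)=Z_j$ there. No step crosses position $k_b$, so that prefix sum is unchanged. □

### B. Proof of Lemma 2

Each attempt of the initialization uses a bounded number of free slots and succeeds with probability at least $1/2$. Its total duration therefore has exponential tails.

*Channel selection.* Let $C>U$ and $g=\mu_U-\mu_{U+1}$. By Hoeffding's inequality, all sample means are within $\sqrt{2p/\nu}$ of the truth for all $\nu\le p^2$, except with probability $2Cp^2e^{-4p}$. On this event the gap test passes whenever $32p/g^2<\nu\le p^2$, and a passed test selects the right channels. So the selection is right for large $p$. The exceptional event of phase $p$ adds at most $p^2$ sweeps. Hence the expected number of sweeps through phase $p$ is $O(p)$.

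*Timeliness.* The estimates are bounded, so setup $p$ always needs at most $K2^{p/2}$ free slots besides its sweeps. Summing over all earlier setups and the initialization, it ends by time $\frac32 2^p$ except with probability $Ke^{-c2^p}$. Let $\mathcal E_p$ be the event that setups $p-2$ and $p-1$ end in time in this sense, and that setups $p-2$, $p-1$ and $p$ select the right channels. Then $\mathbb P[\mathcal E_p^c]\le K4^{-p}$.

*Accuracy.* An updated estimate is within $K/\sqrt T$ of an i.i.d. average over a deterministic set of at least $T/8$ slots. The sum in step 3 is at most $T|\mu_i-\hat\mu_i|$ in absolute value, plus a martingale with at most $T$ bounded increments. By Azuma's inequality there is a variable $Z_p\ge1$ with $\mathbb P[Z_p>z]\le Ke^{-cz^2}$ and the following property. On $\mathcal E_p$ we have $\eta_p\le KZ_p/\sqrt T$, and all integers announced in setup $p$ are at most $KZ_p$ in absolute value.

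Off $\mathcal E_p$ these integers are at most $K\sqrt T$. So the conference of each setup has bounded expected length, which proves the first claim.

Call phase $p$ good if $p\ge p_0$, $\mathcal E_p$ holds, $\eta_p\le2^{-p/3}$, and the setup ends by $2^p+2^{p/4}$. The tail bound on $Z_p$ gives the two displayed estimates. In a good phase the error of $\hat h$ is $O(2^{-p/3})$. This is much smaller than the tolerance $2^{-p/4}$, which in turn is much smaller than every nonzero value of $\max h-h(k)$. So the blocks are correct, as is the order of the channels. Section III-A gives $\gamma\ge c$. □

### C. Proofs of Lemmas 3 and 4

We take $p_0$ large enough that $\eta\le\gamma/(2U)$ and $1/\eta\ge x_0$.

*Lemma 3(a).* Each frame with a caller succeeds with probability at least $\mu_C^U$, and a conference needs a bounded number of free slots. So the rest of a spell has exponential tails.

In the hold mode, an empty queue starts a spell. In mode $i$, user $i$ cannot be empty before it is pending, because at most one packet leaves per slot. For the same reason, no slot of a refill begins with a rich user empty. In mode $i$ and in a refill, every other user has $v_j=-\gamma$. For these users, (4) and (D1) apply.

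*Lemma 3(b).* Fix a small constant $\theta$, and then $c_0\le\theta$ small compared with $\theta^2$. By Doob's inequality, with probability at least $1/2$ the martingale parts of $X_b$ and of all $G_j$, $j\in B$, oscillate by at most $\theta x$ on $[\tau,\tau+c_0x^2]$. Assume this, and consider only times in this interval before the next refill or the end of the phase.

Let $\zeta=3\theta x$. We have $\eta c_0x^2\le\theta x$, and $x\ge x_0$ is large. So by (4), over $\ell$ slots of one mode the change in $Q_j$ is at least $-v_j\ell-\zeta$. This has three consequences.

- In the hold mode, a queue loses at most $\zeta$.
- In $\ell$ slots of another user's mode, it gains at least $\gamma\ell-\zeta$.
- In its own mode, a queue of length $q$ keeps at least $q/2-\zeta$ packets, because $v_j\le1/2$ and it sends data only in the first $q$ slots.

The block's total drift is at least $-\eta$ per slot. So a cycle that starts in the interval starts with $Q_B\ge x/2$, and some user $i$ then holds at least $x/(2U)$ packets. When its mode starts, it still holds at least $x/(2U)-U\zeta\ge x/(4U)$. That mode lasts at least $x/(4U)$ slots, and at its end every queue of $B$ is at least $\gamma x/(4U)-\zeta$.

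Each queue is halved at most once in the rest of the cycle. In the hold mode it is therefore at least $\gamma x/(8U)-(U+2)\zeta$, which is positive for small $\theta$. No user becomes pending there, so the cycle is not completed. □

*Lemma 4.* The claim is trivial for bounded $x$. Otherwise, define successive stages. A stage starts at the first time, from the end of the previous stage on, at which $Q_{B_1}\ge x$. It ends after $\lfloor c_0x^2\rfloor$ slots, at the second completion of a cycle, or at the end of the phase, whichever comes first.

Every counted slot starts a stage or lies in one. A stage meets boundedly many modes and spells. By Lemma 3(a), its count has conditional second moment at most $K$. By Lemma 3(b), each stage has conditional probability at least $1/2$ of reaching its full length or the end of the phase. So the number $M$ of stages that start by $\tau+x^2$ has exponential tails. By Minkowski's inequality, the $L^2$ norm of the total count is at most $K\sum_a\mathbb P[M\ge a]^{1/2}\le K$. □

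### D. Proof of Theorem 1

*Users that are not critical.* Take an underloaded queue and sum its increments since it was last empty. Its length at time $n$ is at most one, plus the number of external lossy slots, plus one term $\max_sG_j(s,t)$ for each good working period. Here $t$ is the end of the period or $n$, whichever is earlier. By (D2), $\mathbb EQ_{B_{m+1}}(n)=O(\log n)$.

Also $\mathbb EY_0(n)=O(\log n)$, since $Y_0$ increases only in external lossy slots. By (3), this settles the case $m=0$.

*The case $m=1$.* Write $B=B_1$ and $X=X_1$. Since $\Gamma_1=Y_0+Q_B-P$, Lemma 1(a) reduces the claim to bounding the expected number of internal lossy slots with $H(t)<Q_B(t)$.

First count the slots of phase $p$ with $Q_B(t)\ge1/\eta_p$. Apply Lemma 4 with $x=\lfloor1/\eta_p\rfloor$ to consecutive intervals. The conditional mean of the count is at most $K(1+2^p\eta_p^2)$. By Lemma 2, these slots contribute $O(\log n)$ in all.

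Each remaining slot has $x\le Q_B(t)<2x$ for a power of two $x\le1/\eta_p\le2^{p/2}\le\sqrt n$. Fix $x$, and cut $(0,n]$ into windows $I=(s,s']$ of length $x^2$, the last possibly shorter. Let $\Omega_I$ count the internal lossy slots of $I$ that have $Q_B(t)\ge x$ and lie in a phase with $x\le1/\eta_p$. A window that meets such a phase lies inside it, because $x^2$ divides $2^p$. So Lemma 4 gives $\mathbb E[\Omega_I^2\mid\mathcal F_s]\le K$.

Let $\omega_I=\max_{t\in I}|X(t)-X(s)|$. By the Cauchy–Schwarz and Azuma inequalities, for integers $y\ge1$,
$$\mathbb E\big[\Omega_I;\ (y-1)x\le\omega_I<yx\ \big|\ \mathcal F_s\big]\le Ke^{-cy^2}. \tag{5}$$
If $\omega_I<yx$ and $H(t)<2x$ for some $t\in I$, then
$$P(s)\le4yx\qquad\text{and}\qquad\min_{s'\le u\le n}X(u)\ge X(s')-4yx .$$
The first event lies in $\mathcal F_s$, and the second is independent of $\mathcal F_{s'}$. By time reversal, $P(s)$ has the law of $\max_{u\le s}X(u)$. So (W1) bounds the probabilities of both events, and scale $x$ contributes at most
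$$K\sum_{y\ge1}y^2e^{-cy^2}\sum_I\frac{x^2}{\sqrt{(s+x^2)(n-s'+x^2)}}\le K .$$
There are $O(\log n)$ scales, which proves the claim.

*The case $m\ge2$.* Let $\mathcal L$ be the set of lossy slots. During a refill for which $B_b$ had no rich user, $Q_{B_b}\le U(2\delta+|\mathcal L|)$, because the preceding conference consists of lossy slots. By Lemma 1(b),
$$\Gamma_b(n)\le K\big(n^{1/4}+|\mathcal L|\big). \tag{6}$$
Let $\Lambda_p$ be the expected number of internal lossy slots through phase $p$, and let $y_p=\sum_{b=1}^m\mathbb EY_b(2^{p+1})$. By (2), $\mathbb EY_b^*(n)\le K\sqrt n$. So (6) gives
$$y_p\le K(2^{p/2}+\Lambda_p). \tag{7}$$
We now count the refills and cycles of phase $p$, on the event that it is good.

By (4), each complete refill increases some $Y_b$ by at least $(\gamma-U\eta_p)\delta-K\ge c\delta$ in conditional mean. The expected number of refills is thus at most $1+Ky_p/\delta$.

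For the cycles we need to know how long $Q_{B_b}$ stays small. Let $\Delta$ be its increment in one slot. By (1), the conditional mean of $\Delta$ is at most that of the increment of $Y_b$. The conditional mean of $\Delta^2$ is at least $c$, because the arrivals are independent of the deliveries and critical rates lie in $(0,1)$. Apply $\log(1+z)\le z-z^2/4$, valid for $|z|\le1/2$, to the increments of $\log(\delta+Q_{B_b})$. This process starts at its minimum, so summing over $t$ gives
$$\sum_{t<2^{p+1}}\mathbb E\big(\delta+Q_{B_b}(t)\big)^{-2}\le Ky_p/\delta. \tag{8}$$

Consider a cycle of $B_b$ that neither opens the working period nor follows a refill. It starts with a rich user, so its initial backlog $q$ is at least $\delta$. Apply Lemma 3(b) with $x=\min(q,1/\eta_p)$. With conditional probability at least $1/2$, one of the following happens.

1. The cycle is cut short by a refill or by the end of the phase.
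2. It lasts at least $c_0/\eta_p^2$ slots.
3. $Y_b$ increases by at least $q\ge\delta$ during it.
4. It lasts at least $c_0q^2$ slots, and $Q_{B_b}\le3q$ in those slots. It then contributes at least $c$ to the sum in (8).

The cycles of a block are disjoint. So their expected number is at most
$$K\big(1+2^p\,\mathbb E[\eta_p^2;\text{good}]+y_p/\delta\big)\le K(1+y_p/\delta).$$

Every completed spell ends a mode. By Lemma 3(a), the expected number of internal lossy slots is at most $K$ times the expected number of cycles and refills. With (7), this gives
$$\Lambda_p-\Lambda_{p-1}\le K2^{p/4}+K2^{-p/4}\Lambda_p .$$
Since $\sum_p2^{-p/4}<\infty$, it follows that $\Lambda_p=O(2^{p/4})$. Now (6) and (3) complete the proof. □

### E. Proof of Theorem 2(b)

Let $\xi(t)$ and $w(t)$ be the increments of $X_1$ and $Y_1$, so that $0\le w\le U$. Squaring $Q(t)-w(t)=Q(t-1)+\xi(t)$ and summing gives, for any policy,
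$$\mathbb EQ(n)^2+2\varepsilon\sum_{t<n}\mathbb EQ(t)\le n(\sigma^2+\varepsilon^2)+2\sum_{t\le n}\mathbb E[w(t)Q(t)]. \tag{9}$$

Under $\rho^{\rm POOL}$, Lemma 2 holds with the same proof, and we may let $p_0$ depend on $\varepsilon$. In good phases, (4) then holds with $\eta=2\varepsilon$. The constants of Lemmas 3 and 4 are uniform near $\lambda^\circ$. Below, only the $O(\cdot)$ and $o(\cdot)$ terms depend on $\varepsilon$.

Let $x_*$ be a power of two in $(1/(4\varepsilon),1/(2\varepsilon)]$, and let $n$ be a multiple of $x_*^2$. Cut time into windows of length $x_*^2$. Call a window *exceptional* if it does not lie inside a good working period. We split the last sum in (9) into three parts.

*Internal lossy slots with $1\le Q(t)<x_*$.* For a power of two $x<x_*$, use the windows of length $x^2$ from Appendix D. Bound (5) still holds, since $\varepsilon x^2\le x$. If $Q(t)<2x$ for some $t\in I$ and $\omega_I<yx$, then $P(s)\le3yx$. By (W3), the probability of this event tends to a limit of at most $K\varepsilon yx$ as $s\to\infty$. So scale $x$ contributes at most
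$$(n/x^2)\cdot Kx\cdot\varepsilon x+o(n)=K\varepsilon n+o(n).$$
All scales together contribute at most $K\varepsilon n\log(1/\varepsilon)+o(n)$.

*Slots with $Q(t)\ge x_*$ in a window $I=(s,s']$ that is not exceptional.* Here $Q(t)\le Q(s)+x_*+2\omega_I+U\Omega_I$, where $\Omega_I$ is taken at scale $x_*$. By Lemma 4, the window contributes at most $K(\mathbb EQ(s)+x_*)$. Since $w\ge0$, we have $\mathbb EQ(s)\le\mathbb EQ(t)+\varepsilon x_*^2$ for $s\le t\le s'$. These windows therefore contribute at most
$$K\varepsilon^2\sum_{t<n}\mathbb EQ(t)+K\varepsilon n .$$

*Exceptional windows.* A bad phase contributes at most $K4^p$ times its probability, which is $O(1)$. In a good phase, only the first $O(2^{p/4})$ slots lie in exceptional windows. They contribute $O\big(2^{p/4}(\mathbb EQ(2^p)+2^{p/4})\big)$.

Altogether,
$$\mathbb EQ(n)^2+(2\varepsilon-K\varepsilon^2)\sum_{t<n}\mathbb EQ(t)\le n\Big(\sigma^2+K\varepsilon\log\frac1\varepsilon\Big)+o(n)+O\Big(\sum_{2^p<n}2^{p/4}\,\mathbb EQ(2^p)\Big).$$
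Inserting $Q(t)\le Ut$ on the right gives $\mathbb EQ(n)=O(n^{5/8})$. Inserting this bound in turn shows that the last term is $O(n^{7/8})$. Divide by $n$ and let $n\to\infty$. □

### F. Proofs of Proposition 2 and Theorem 2(a)

Give $B_0$ and $B_{m+1}$ the fixed schedules of Section III-A. By (D1), the expected number of slots with an empty overloaded queue is bounded. By (D2), so is $\mathbb EQ_{B_{m+1}}(n)$. This settles $m=0$. If there is a single critical user, pin it to its channel and apply Lemma 1(b) with $d=1$. In these two cases the policy is even informed.

*The case $m\ge2$.* Let $\delta=\lceil\log^2n\rceil$. In every slot, draw a random assignment with the refill rates, using $r=\lambda$ and the current rich users. A queue below $\delta$ then has drift at least $\gamma$.

A queue that is empty at time $t$ has stayed below $\delta$, without net growth, either since time $0$ or for at least $\delta-1$ slots. By Azuma's inequality this has probability at most $Ke^{-ct}+Ke^{-c\delta}$. So the set $\mathcal L$ of slots with an empty queue among the first $k_m$ has bounded expected size. Outside $\mathcal L$, $Y_b$ increases only when $B_b$ has no rich user. Apply Lemma 1(b) with $d=U\delta$.

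*The case $m=1$ with $|B|\ge2$, where $B=B_1$.* In every slot, draw an assignment with rates $r+\gamma(|B|e_i-\mathbf 1_B)$, where $i$ is a longest queue of $B$. Here $r=\lambda$, or $r=\lambda+(\varepsilon/U)\mathbf 1_B$ in heavy traffic.

Let $Z$ be the Euclidean distance of $(Q_j)_{j\in B}$ from the multiples of $\mathbf 1_B$. The longest queue exceeds the average by at least $cZ$. Service goes unused only at empty queues, which are not above the average. So $Z^2$ has drift at most $-cZ+K$. Hence $Z$ has bounded increments, and drift at most $-c$ above some constant $z_0$.

Suppose that slot $t$ begins with an empty queue in $B$. Let $s=t-1-u$ be the last time before $t$ at which $Z\le z_0$. Then $Q_B\le K(u+1)$ on $[s,t]$. Given $\mathcal F_s$ with $Z(s)\le z_0$, the probability that $Z$ stays above $z_0$ for the next $u$ slots is at most $Ke^{-cu}$.

If also $H(t)<Q_B(t)$, then $P(s)\le K(u+1)$, and $X_1$ never falls more than $K(u+1)$ below $X_1(t)$ on $[t,n]$. By Lemma 1(a) and (W1),
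$$\mathbb E[Q_B(n)-P(n)]\le K+K\sum_{u\ge0}(u+1)^2e^{-cu}\sum_{u<t\le n}\frac1{\sqrt{(t-u)(n-t+1)}}\le K .$$
This proves Proposition 2.

*Theorem 2(a).* The same decomposition, with $P\le Q$ and (W3), gives
$$\limsup_t\mathbb E[w(t)Q(t)]\le K\varepsilon\sum_u(u+1)^2e^{-cu}\le K\varepsilon .$$
By (9), $J\le\sigma^2/(2\varepsilon)+K$.

Conversely, $Q\ge P$ under every policy. For the stationary reflected walk, the reflection increment $w$ satisfies $\mathbb Ew=\varepsilon$, $w\le U$ and $wP=0$. The squaring identity behind (9) then gives
$$\lim_t\mathbb EP(t)=\frac{\sigma^2+\varepsilon^2-\mathbb Ew^2}{2\varepsilon}\ge\frac{\sigma^2}{2\varepsilon}-\frac U2. \tag{10}$$
□

### G. A Local Lower Bound

By conditioning on the random seed, we may assume that the informed policy is deterministic. All constants below are independent of the policy. Outside heavy traffic, set $\varepsilon=0$.

**Lemma 6.** *There are constants $\beta\in(0,1/8]$, $c$ and $x_1$ with the following property. Let $x\ge x_1$ be an integer with $\varepsilon x\le1$, and let $s'=s+\lceil\beta x^2\rceil$. Let $\mathcal T_s$ be the event that $|X_1(t)-X_1(s)|\le x$ on $[s,s']$. On the event $2x\le P(s)\le3x$:*

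*(a) if $m=1$ and $|B_1|\ge2$, then*
$$\mathbb P\big[\mathcal T_s\cap\{\Gamma_1(s)>x\text{ or }Y_1(s')>Y_1(s)\}\ \big|\ \mathcal F_s\big]\ge c;$$

*(b) if $m\ge2$, then*
$$\mathbb P[Y_m(s')>Y_m(s)\mid\mathcal F_s]+\mathbb P[\mathcal T_s\cap\{\Gamma_1(s')\ge x\}\mid\mathcal F_s]\ge c .$$

*Proof:* Say that a user's arrivals on $(s,s']$ have *tilt* $a$ if their centered partial sums stay within $x/(4U)$ of the line from $0$ to $ax$. For fixed $a$ and $\beta$ and large $x$, this has probability bounded away from zero.

We couple several continuations of the history $\mathcal F_s$, called runs. They share the channel states, the coupling coins, and the arrivals outside $B_1$. For each user of $B_1$ and each tilt, we draw one independent arrival pattern conditioned on that tilt. A run chooses a tilt for each user of $B_1$. Each run thus has the true law conditioned on an event of probability at least $c(\beta)$. It suffices to show that the desired event has probability at least $c$ in one run.

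Call a run *calm* if the centered partial sums of $\sum_{j\in B_1}\tilde W_j$ stay within $x/4$. By Kolmogorov's inequality, this fails with probability at most $K\beta$. Choose $\beta$ so that this is at most $c_1/200$, with $c_1\le1$ as in Section VI. A calm run whose tilts sum to at most $1/4$ in absolute value satisfies $\mathcal T_s$.

(a) If $\Gamma_1(s)>x$, the run with all tilts zero suffices. Otherwise, take two users $j,j'\in B_1$ and give them the 49 pairs of tilts
$$(0,0),\ (\tfrac14,0),\ (\tfrac14,-\tfrac14),\ (\tfrac12,-\tfrac14),\ \dots,\ (6,-6).$$
All other tilts are zero. Consecutive runs differ for one user only.

Suppose that the first run is calm and that all runs are regular throughout. By Lemma 5, they all have the same deliveries and the same $\tilde W$. So all are calm, and $Y_1$ is constant in each. By (1), every run has
$$0\le Q_j(s')\le X_1(s')+Y_1(s)\le x+P(s)+\Gamma_1(s)\le5x .$$
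But user $j$ receives at least $5.5x$ more packets in the last run than in the first, with the same deliveries. This is a contradiction.

So with probability at least $1/2$ some run has an irregular slot, and some fixed run has one with probability at least $1/98$. In that run, $Y_1$ increases with probability at least $c_1/98$. It increases while the run is calm with probability at least $c_1/200$.

(b) Use two runs. The first has all tilts zero, and the second gives one user of $B_1$ tilt $-6$. Suppose that the first is calm and both are regular throughout. By Lemma 5, $Y_1(s')$ is the same in both.

In the second run, $X_1(s')+Y_1(s')\ge0$ by (1). So in the first run $X_1(s')+Y_1(s')\ge5.5x$, while $P(s')\le4x$. Hence the first run satisfies $\mathcal T_s$ and $\Gamma_1(s')\ge x$.

Therefore either this outcome has probability at least $1/6$, or one of the two runs has an irregular slot with probability at least $1/6$. In the latter case, $Y_m$ increases in that run with probability at least $c_1/6$. □

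### H. Proofs of Theorem 3 and Theorem 2(c)

The upper bounds in Theorem 3 follow from Theorem 1 and the first paragraph of Appendix F. By (3) and Proposition 2, it remains to bound $\mathbb E\Gamma_m(n)$ from below.

Let $N=n$ if $\varepsilon=0$. In heavy traffic, let $N=\lfloor\varepsilon^{-2}\rfloor$ and $n\ge N$. For an integer $x$ with $x_1\le x\le\sqrt N/10$, let $s$ range over the multiples of $2x^2$ in $[n-3N/4,\,n-N/2]$. There are at least $cN/x^2$ such times. We surround the window $(s,s']$ of Lemma 6 with two events.

*Entrance.* Let $\mathcal A_s=\{2x\le P(s)\le3x\}$. By time reversal and (W2) or (W3), $P(s-x^2)\le x/4$ with probability at least $cx/\sqrt N$. With probability at least $c$, the increments of $X_1$ over the next $x^2$ steps stay in $[-x/4,3x]$ and end in $[2x,9x/4]$. Hence $\mathbb P[\mathcal A_s]\ge cx/\sqrt N$. When $\varepsilon=0$, the two-sided bound in (W2) lets us also require $|X_1|\le5\sqrt n$ on $[0,s]$.

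*Escape.* Let $\mathcal X_s$ be the event that $X_1(t)-X_1(s')$ exceeds $-x/2$ on $[s',s'+x^2]$ and is at least $4x$ on $[s'+x^2,n]$. It is independent of $\mathcal F_{s'}$. Letting the walk rise by $5x$ and then applying (W2) gives $\mathbb P[\mathcal X_s]\ge cx/\sqrt N$.

On $\mathcal A_s\cap\mathcal T_s\cap\mathcal X_s$, the process $P$ is positive on $[s,n]$, so $Y_1^*$ is constant there. Moreover, $P>3x$ at all later starting times. So for fixed $x$ these events are disjoint for different $s$.

*One critical block.* Let $\mathcal G_x$ be the event that, for some $s$, the events $\mathcal A_s$, $\mathcal X_s$ and the event in Lemma 6(a) all occur. By disjointness,
$$\mathbb P[\mathcal G_x]\ge c\cdot\frac N{x^2}\cdot\frac x{\sqrt N}\cdot\frac x{\sqrt N}=c .$$
On $\mathcal G_x$ there are two possibilities. Either $\Gamma_1(n)>x$, or $Y_1$ increases in a slot $t$ such that $P(t)\in[x,4x]$ and $Y_1^*$ is constant on $[t-1,n]$.

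Let $x$ range over the powers of $5$. The first possibility then occurs for at most $\Gamma_1(n)$ values of $x$. The second gives distinct slots for distinct $x$, and each of them adds at least one to $\Gamma_1(n)$. Thus $\sum_x\mathbf 1_{\mathcal G_x}\le2\Gamma_1(n)$, and for large $N$,
$$\mathbb E\Gamma_1(n)\ge c\log N .$$
With $N=n$, this is the logarithmic bound of Theorem 3. In heavy traffic it holds for every $n\ge N$. Since $Q=P+\Gamma_1$, it combines with (10) to give Theorem 2(c).

*Two or more critical blocks.* Take $x=\lceil n^{1/4}\rceil$. Each walk moves by at most $U\sqrt n$ during a window. Let $\mathcal A_s'$ be $\mathcal A_s$ together with two conditions on $[0,s]$:

- $|X_b|\le5\sqrt n$ for $1\le b<m$;
- $X_m$ stays within $\sqrt n$ of the line from $0$ to $K_1\sqrt n$, where $K_1$ is a large constant.

The walks are independent, so $\mathbb P[\mathcal A_s']\ge cx/\sqrt n$. Put
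$$\alpha_s=\mathbb P[\mathcal A_s',\ Y_m(s')>Y_m(s)],\qquad\alpha_s'=\mathbb P[\mathcal A_s',\ \mathcal T_s,\ \Gamma_1(s')\ge x].$$
By Lemma 6(b),
$$\sum_s(\alpha_s+\alpha_s')\ge c\cdot\frac n{x^2}\cdot\frac x{\sqrt n}\ge cn^{1/4}. \tag{11}$$
We show that each of the two sums is at most $K\,\mathbb E\Gamma_m(n)$.

For the first sum, require that on $[s',n]$ each of $X_1,\dots,X_m$ stay within $\sqrt n$ of its value at $s'$. This is independent of $\mathcal F_{s'}$ and has probability at least $c$. Together with $\mathcal A_s'$, and for large $K_1$, it gives $Y^*_{m-1}\le X_m$ on $[s,n]$. By (2), $Y_m^*$ is then constant on $[s,n]$, so every increase of $Y_m$ after $s$ adds to $\Gamma_m(n)$. The windows are disjoint, and hence $\mathbb E\Gamma_m(n)\ge c\sum_s\alpha_s$.

For the second sum, require $\mathcal X_s$. Require also that on $[s',n]$ each $X_b$ with $b\ge2$ stay within $\sqrt n/2$ of a line that starts at $X_b(s')$ and descends by $K_2\sqrt n$, where $K_2\gg K_1$. These requirements are independent of $\mathcal F_{s'}$ and have probability at least $cx/\sqrt n$.

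On $\mathcal A_s'$ they have two consequences. For $b\ge2$, $X_b(n)$ is within $\sqrt n$ of the minimum of $X_b$ on $[0,n]$. Also, $X_2(n)$ is more than $m\sqrt n$ below the minimum of $X_2$ on $[0,s']$. Compare any tuple in (2) with the choice $s_2=\dots=s_m=n$. It follows that a maximizing tuple for $Y_m^*(n)$ has $s_2\ge s'$.

On the event in $\alpha_s'$, the process $Y_1^*$ is constant after $s$, and $\Gamma_1(s')\ge x$. Applying (1) along the maximizing tuple gives
$$Y_m(n)\ge Y_1(s_2)-\sum_{b\ge2}X_b(s_b)\ge Y_1^*(n)+x-\sum_{b\ge2}X_b(s_b)\ge Y_m^*(n)+x .$$
These events are disjoint for different $s$. Therefore
$$\mathbb E\Gamma_m(n)\ge x\cdot\frac{cx}{\sqrt n}\sum_s\alpha_s'\ge c\sum_s\alpha_s' .$$
With (11), this gives $\mathbb E\Gamma_m(n)\ge cn^{1/4}$. □

## References

[1] A. Anandkumar, N. Michael, A. K. Tang and A. Swami, "Distributed algorithms for learning and cognitive medium access with logarithmic regret," *IEEE J. Sel. Areas Commun.*, 2011. arXiv:1006.1673.

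[2] K. Liu and Q. Zhao, "Distributed learning in multi-armed bandit with multiple players," *IEEE Trans. Signal Process.*, 2010.

[3] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[4] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," *AISTATS*, 2020.

[5] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.*, 2024.

[6] S. Chen and L. Tong, "Distributed learning and multiaccess of on-off channels," arXiv:1211.2064.

[7] S. Krishnasamy, R. Sen, R. Johari and S. Shakkottai, "Learning unknown service rates in queues: A multiarmed bandit approach," *Oper. Res.*, 2021.

[8] T. Stahlbuhk, B. Shrader and E. Modiano, "Learning algorithms for minimizing queue length regret," arXiv:2005.05206.

[9] J. Gaitonde and É. Tardos, "Stability and learning in strategic queuing systems," *ACM EC*, 2020.

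[10] F. Sentenac, E. Boursier and V. Perchet, "Decentralized learning in online queuing systems," *NeurIPS*, 2021.

[11] D. Freund, T. Lykouris and W. Weng, "Efficient decentralized multi-agent learning in asymmetric bipartite queueing systems," arXiv:2206.03324.

[12] Y. Ouyang and D. Teneketzis, "A common information-based multiple access protocol achieving full throughput and linear delay," preprint, 2016.

[13] C. Shi, W. Xiong, C. Shen and J. Yang, "Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization," *NeurIPS*, 2021.

[14] R. D. Blumofe and C. E. Leiserson, "Scheduling multithreaded computations by work stealing," *J. ACM*, 1999.

[15] J. M. Harrison and M. J. López, "Heavy traffic resource pooling in parallel-server systems," *Queueing Syst.*, 1999.

[16] S. L. Bell and R. J. Williams, "Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy," *Ann. Appl. Probab.*, 2001.

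[17] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Syst.*, 2012.

[18] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, 1991.

[19] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[20] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[21] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, 1980.

[22] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
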